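# Sharp Curvature–Complexity Laws for Smooth Planning and Optimal-Transport Bellman Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a generative model must estimate the value of one state from few simulator calls. For optimal-transport (OT) smoothed backups with fixed parameters, Dam (2026) obtained $\widetilde O(\varepsilon^{-3})$ calls, as the case $\beta=3$ of a bound with exponent $2+2/(\beta-1)$ for Taylor remainders of order $\beta$. We determine how the minimax complexity depends on curvature. If the gradient of the backup has modulus of continuity $\omega$, the complexity is
$$\varepsilon^{-2}\log(1/\delta)\,\exp\Big(\Theta\Big(\int_\varepsilon^1\omega(t)\,\frac{dt}{t}\Big)\Big)$$
at every fixed discount factor. For convex backups, which include those induced by regularizers, $\omega$ is replaced by $\omega^2$, up to an iterated logarithm. For OT smoothing we obtain the optimal rate $\Theta(\varepsilon^{-2}\log(1/\delta))$. We also show that lowering the temperature $\eta$ costs a factor $\max(\varepsilon,\eta)^{-\Theta(\log K/(1-\gamma))}$, for $K$ actions and discount $\gamma\ge1/2$.

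## 1. Introduction

An agent that can simulate its environment often needs only the value of its current state. The state space may be too large for dynamic programming, so the relevant cost is the number of simulator (oracle) calls needed to estimate $V(s_0)$ within $\varepsilon$, with probability $1-\delta$, uniformly over state spaces. We consider $K\ge2$ actions and a discount $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$.

**Smoothness and Taylor order.** SmoothCruiser (Grill et al., 2019) linearizes a smooth Bellman backup at a rough estimate and uses $\widetilde O(\varepsilon^{-4})$ calls. Dam (2026, Theorem 4.3) extends this analysis to remainders of order $\beta$, obtaining the exponent $2+2/(\beta-1)$. The main result of that paper (Theorem 7.2) is a second-order planner for an OT-smoothed backup with cost $\widetilde O(\varepsilon^{-3})$. Lower bounds and the dependence on the smoothing parameters are left open.

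**Accumulated curvature controls complexity.** We show that tangent planes already give the exponent $2$. The remaining overhead is determined by how much the gradient can vary at each scale between $\varepsilon$ and $1$. In general, the scale $t$ contributes a factor $e^{\Theta(\omega(t))}$. Convexity lets the planner keep nearly the same tangent plane over many scales, which reduces the contribution to about $e^{\Theta(\omega(t)^2)}$.

**Contributions.** We prove three two-sided results, with lower bounds valid for all adaptive planners. First, we identify the minimax complexity for every modulus $\omega$, up to constants in the exponent (Theorem 4.2). Second, we show that convex backups obey a different law (Theorem 4.3). For $\omega(t)=\log^{-a}(1/t)$, the Monte Carlo rate is attainable exactly when $a>1$ in general, and exactly when $a>1/2$ under convexity. Third, we improve the OT bound to the optimal rate and determine the order of its temperature exponent (Theorem 7.2).

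*Table 1: Guarantees independent of the state space, at fixed confidence.*

| Algorithm | Aggregator | Oracle calls | Lower bound proved here |
|---|---|---|---|
| SmoothCruiser | Lipschitz gradient | $\widetilde O(\varepsilon^{-4})$ | |
| SecondOrderSmoothCruiser | OT, fixed parameters | $\widetilde O(\varepsilon^{-3})$ | |
| **TangentCruiser (ours)** | modulus $\omega$ | $\varepsilon^{-2}e^{O(\int\omega\,dt/t)}$ | same form |
| **with lazy anchors** | convex, modulus $\omega$ | $\varepsilon^{-2}e^{O(\int\omega^2(\log\log)^4dt/t)}$ | $\varepsilon^{-2}e^{\Omega(\int\omega^2dt/t)}$ |
| **with a warm start** | OT, temperature $\eta\to0$ | $\varepsilon^{-2}(\varepsilon\vee\eta)^{-O(H\log K)}$ | same form, $\gamma\ge1/2$ |

## 2. Related Work

**Planning with a generative model.** Sparse sampling (Kearns et al., 2002) removes the dependence on the state space at quasi-polynomial cost. Beck et al. (2023) obtain polynomial cost for Lipschitz backups by multilevel fixed-point iteration. For the hard maximum with two actions and Lipschitz models on $[0,1]^d$, Belomestny (2026) shows that the logarithm of the complexity has order $\min\{d,H\}\log(H/\varepsilon)$. Our warm start is a version of the estimator in these two papers. The last step of our OT lower bound adapts the hidden-leaf tree of Kearns et al.

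**Smooth Bellman operators.** The closest works are Grill et al. (2019) and Dam (2026). We take from the former the idea of sampling an action from the gradient at a rough estimate. We take from the latter the OT backup and the curvature–complexity question. Meunier et al. (2025) give polynomial bounds for entropy regularization on general action spaces, under a restriction on the discount.

**Multilevel Monte Carlo.** Telescoping across accuracies is due to Heinrich (2001) and Giles (2008), and our randomized level counts follow the spirit of Rhee and Glynn (2015). The rate $\varepsilon^{-2}$ is known for one nested expectation with a Hölder derivative (Giorgi et al., 2018), and for fixed nesting depth with bounded second derivatives (Syed and Wang, 2023). In discounted planning the depth grows with $\log(1/\varepsilon)$, so constants exponential in the depth change the rate.

## 3. Background: Regularized Bellman Operators

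A call $\mathrm{Oracle}(s,a)$ returns an independent sample $(R,Z)$ of a reward in $[0,1]$ and a next state. The value function solves
$$V(s)=F_s(Q_s),\qquad Q_s(a)=\mathbb E[R+\gamma V(Z)].$$
The aggregators $F_s:\mathbb R^K\to\mathbb R$ are known, measurable in $s$ and continuously differentiable. Their gradients lie in the simplex $\Delta(\mathcal A)$, and $|F_s(0)|\le b$.

We write $\|\cdot\|$ for the sup norm, $|\cdot|_p$ for the $\ell_p$ norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Each $F_s$ is monotone and $1$-Lipschitz in $\|\cdot\|$, and $F_s(Q+t\mathbf 1)=F_s(Q)+t$. Hence there is a unique bounded solution, and $\|V\|\le B:=H(1+b)$.

**Tangent planes.** Let $T_s(U;X)=F_s(X)+\langle\nabla F_s(X),U-X\rangle$. This function is affine and $1$-Lipschitz in $U$, and
$$|T_s(U;X)-F_s(U)|\le2\|U-X\|.\tag{3.1}$$

**Complexity.** A planner is *correct* on a class of models if, on each of them, its error is at most $\varepsilon$ with probability at least $1-\delta$. The minimax complexity is the infimum, over correct planners, of the worst-case expected number of calls. Our upper bounds hold on every run. Throughout, $0<\varepsilon\le\gamma/100$ and $0<\delta\le1/16$.

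## 4. Curvature-Driven Planning: Minimax Theory

**Assumption 4.1 (Curvature profile).** There is a continuous, nondecreasing, concave $\omega:[0,\infty)\to[0,2]$ with $\omega(0)=0$ such that
$$|\nabla F_s(Q)-\nabla F_s(Q')|_1\le\omega(\|Q-Q'\|)\qquad\text{for all }s,Q,Q'.$$

We often use the consequence $\omega(ut)\le(1\vee u)\,\omega(t)$. Let $\mathcal N_\omega(\varepsilon,\delta)$ be the minimax complexity under Assumption 4.1. Let $\mathcal N^{\rm cvx}_\omega(\varepsilon,\delta)$ be the same quantity when every $F_s$ is also convex, as is any backup $\max_\pi\{\langle\pi,Q\rangle-\Omega_s(\pi)\}$. Define
$$I_1(\varepsilon)=\int_\varepsilon^1\omega(t)\frac{dt}t,\qquad I_2(\varepsilon)=\int_\varepsilon^1\omega(t)^2\frac{dt}t,\qquad \widetilde I_2(\varepsilon)=\int_\varepsilon^1\omega(t)^2\Big(\log\log\frac{20}t\Big)^4\frac{dt}t .$$

**Theorem 4.2 (Curvature–complexity law).** There are $\kappa_1,\kappa_2>0$ such that
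$$\frac{\log(1/\delta)}{\varepsilon^2}\,e^{\kappa_1I_1(\varepsilon)}\ \lesssim\ \mathcal N_\omega(\varepsilon,\delta)\ \lesssim\ \frac{\log(1/\delta)}{\varepsilon^2}\,e^{\kappa_2I_1(\varepsilon)}.$$
All constants depend only on $(K,\gamma,b)$. In particular, $\mathcal N_\omega=\Theta(\varepsilon^{-2}\log(1/\delta))$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$.

**Theorem 4.3 (Square law for convex backups).** With constants that may also depend on $\omega$,
$$\frac{\log(1/\delta)}{\varepsilon^2}\,e^{\kappa_1I_2(\varepsilon)}\ \lesssim\ \mathcal N^{\rm cvx}_\omega(\varepsilon,\delta)\ \lesssim\ \frac{\log(1/\delta)}{\varepsilon^2}\,e^{\kappa_2\widetilde I_2(\varepsilon)}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Each lower bound uses known transitions and one aggregator that is independent of the state and of $\varepsilon$.

**Implication for Taylor remainders.** Suppose the first-order remainder is uniformly $O(\|Q-Q'\|^\beta)$ for some $\beta\in(1,2]$. Tangent planes at points a distance $t$ apart then differ by $O(t^\beta)$ on a ball of radius $t$. So one may take $\omega(t)=O(t^{\beta-1})$, and $I_1$ is bounded.

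A higher-order remainder, as in Assumption 4.1 of Dam (2026), implies the case $\beta=2$. Indeed, the Taylor polynomial minus its constant term is then uniformly bounded on the unit ball, so its coefficients are uniformly bounded. Thus every exponent $2+2/(\beta-1)$ improves to $2$, with no logarithmic factor in $1/\varepsilon$.

**Implication for rough gradients.** If $\omega(t)=\log^{-a}(1/t)$ near $0$, the overhead relative to $\varepsilon^{-2}\log(1/\delta)$ is as follows.

| Class | Bounded exactly when | Strictly below the threshold |
|---|---|---|
| general | $a>1$ | $\exp\big(\Theta(\log^{1-a}(1/\varepsilon))\big)$ |
| convex | $a>1/2$ | $\exp\big(\log^{1-2a+o(1)}(1/\varepsilon)\big)$ |

## 5. The Curvature Profile of OT-Smoothed Aggregators

Fix a cost matrix $C$, reference distributions $\mu_s$ with full support, and $\tau,\lambda>0$. Put $\eta=\tau\lambda$ and $C_{\max}=\max_{i,j}|C_{ij}|$. By Dam (2026, Proposition 5.3 and its proof), the OT-smoothed backup equals
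$$F^{\rm OT}_s(Q)=\eta\Big(1-\sum_j\mu_s(j)\log\mu_s(j)\Big)+\eta\sum_j\mu_s(j)\log\sum_ie^{(Q_i-\tau C_{ij})/\eta}.$$

**Lemma 5.1 (Profile and bias).** This backup satisfies Assumption 4.1 with $\omega(t)=\min\{2,t/\eta\}$, and one may take $b=\tau C_{\max}+\eta(1+2\log K)$. Moreover,
$$\big|F_s^{\rm OT}(Q)-F_s^{\rm OT}(0)-\max_iQ_i\big|\le\zeta:=2\tau C_{\max}+\eta\log K .$$

*Proof.* The gradient is a $\mu_s$-mixture of softmax distributions. The form $u^\top\nabla^2F_s^{\rm OT}v$ is $1/\eta$ times the corresponding mixture of covariances of $u_A$ and $v_A$, so it is at most $\|u\|\|v\|/\eta$. The other claims hold because each term $\eta\log\sum_ie^{(Q_i-\tau C_{ij})/\eta}-\max_iQ_i$ lies in $[-\tau C_{\max},\,\tau C_{\max}+\eta\log K]$. ∎

## 6. TangentCruiser

### 6.1 Value iteration on random tangent planes

Set $\rho=(1+\gamma)/2$ and $r_n=B\rho^n$. Then
$$\rho\ge\tfrac12,\qquad\gamma\le\rho^2,\qquad1-\rho=\rho-\gamma=\tfrac1{2H}.$$
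An *anchor* $X_n$ at state $s$ is a random estimate of $Q_s$ with error $O(Hr_n)$. The laws of the anchors define deterministic iterates
$$V_0=0,\qquad Q_{n,s}(a)=\mathbb E[R+\gamma V_n(Z)],\qquad V_{n+1}(s)=\mathbb E\,T_s(Q_{n,s};X_n).$$
The planner estimates $V_n-V_{n-1}$ without bias. The linear part of this difference passes to a single next state and contracts by $\gamma$. The rest is a difference of two tangent planes, of size about $r_n\omega(r_n)$.

### 6.2 Algorithms

All calls use fresh randomness. The sample sizes $m_{n,l}>0$, and a bound $c_n$ on the expected cost of $\mathrm{estimateQ}(\cdot,n)$, are specified in Appendix A.

**Algorithm 1: TangentCruiser$(s,\varepsilon,\delta)$**
1. Let $n$ be the least integer with $21Hr_n\le\varepsilon$.
2. Compute $F_s(\mathrm{estimateQ}(s,n))$ independently $2\lceil4\log(1/\delta)\rceil+1$ times. Abort any run that would exceed $9c_n$ calls and record $0$ for it.
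3. Return the median.

**Algorithm 2: estimateQ$(s,n)$**
1. For each action $a$ and each $l=0,\dots,n$, draw a $\mathrm{Poisson}(m_{n,l})$ number of samples $G_l$. One sample calls $(R,Z)\leftarrow\mathrm{Oracle}(s,a)$. It equals $R$ if $l=0$, and $\gamma\cdot\mathrm{increment}(Z,l)$ otherwise.
2. Return the vector with entries $\widehat Q_n(a)=\sum_{l=0}^n m_{n,l}^{-1}\cdot(\text{sum of the samples for }(a,l))$.

**Algorithm 3: increment$(s,n)$, for $n\ge1$**
1. Draw $U\leftarrow\mathrm{estimateQ}(s,n-1)$ and $X_{n-1}\leftarrow\mathrm{anchor}(s,n-1)$.
2. If $n=1$, return $T_s(U;X_0)$.
3. Draw $X_{n-2}\leftarrow\mathrm{anchor}(s,n-2)$, then $A\sim\nabla F_s(X_{n-2})$ and $(R,Z)\leftarrow\mathrm{Oracle}(s,A)$.
4. Return $T_s(U;X_{n-1})-T_s(U;X_{n-2})+\gamma\cdot\mathrm{increment}(Z,n-1)$.

**Anchors.** By default, $\mathrm{anchor}(s,n)$ is the coordinatewise median of three calls to $\mathrm{estimateQ}(s,n)$.

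A *warm start* consists of a level $n_*$ and an auxiliary estimator of $Q_s$ with $L^2$ error at most $r_*:=r_{n_*}$ and cost at most $c_*$ at every state. For $n\le n_*$, the anchor is then the median of three runs of that estimator. Without a warm start, put $r_*=\infty$ and $c_*=0$.

**Lemma 6.1 (Unbiasedness).** Let $Y_n(s)$ be the output of $\mathrm{increment}(s,n)$. Then $\mathbb EY_n(s)=V_n(s)-V_{n-1}(s)$, and
$$\mathbb E\widehat Q_n=Q_{n,s},\qquad\operatorname{Var}\widehat Q_n(a)=\sum_{l=0}^n\frac{\mathbb EG_l^2}{m_{n,l}}.$$
This remains true if the two anchors in Algorithm 3 are coupled, provided that the pair is independent of $U$.

*Proof.* See Appendix A.1. ∎

## 7. Complexity Analysis for TangentCruiser

**Proposition 7.1 (Cost of a curvature profile).** Under Assumption 4.1 and with the sample sizes (A.1), TangentCruiser is correct and makes at most
$$\kappa\,(1+c_*)\,\frac{B^2\log(1/\delta)}{\varepsilon^2}\,\exp\Big(\kappa\sum_{l=1}^n\omega(r_l\wedge r_*)\Big)$$
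calls. Here $n$ is the level chosen in Algorithm 1, and $\kappa$ depends only on $(K,\gamma)$.

*Proof.* See Appendix A.2. ∎

Let $\mathcal N_{\rm OT}(\varepsilon,\delta)$ be the minimax complexity for the OT backup with given $(\tau,\lambda,C)$.

**Theorem 7.2 (OT planning at every temperature).** There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $(\tau,\lambda,C)$,
$$\frac{\log(1/\delta)}{\varepsilon^2}\Big(1+\frac1{\varepsilon\vee\zeta}\Big)^{\kappa_1\gamma^3H\log K}\ \lesssim\ \mathcal N_{\rm OT}(\varepsilon,\delta)\ \lesssim\ \frac{B^2\log(1/\delta)}{\varepsilon^2}\Big(2+\frac B{\varepsilon\vee\eta}\Big)^{\kappa_2H\log K}.$$
The implied constants depend only on $(K,\gamma)$.

*Proof.* See Appendices A.3 and B.4. ∎

**Implication.** For fixed parameters the complexity is $\Theta(\varepsilon^{-2}\log(1/\delta))$, with no dependence on $\min_a\mu_s(a)$. Now suppose $\gamma\ge1/2$, $\eta\le1$ and $C_{\max}=O(\lambda)$. This covers both $C\equiv0$ and the limit $\tau\to0$ with $(\lambda,C)$ fixed. Then $\zeta\asymp\eta$ and $B\lesssim1$, so
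$$\mathcal N_{\rm OT}(\varepsilon,\delta)\asymp\varepsilon^{-2}\log(1/\delta)\,(\varepsilon\vee\eta)^{-\Theta(H\log K)}.$$

## 8. Discussion and Limitations

The order of the Taylor remainder governs the SmoothCruiser recursion, while the minimax cost is governed by curvature summed over scales. A smoothed maximum is sharply curved at all scales above its temperature, which explains the polynomial price in Theorem 7.2.

Our bounds match only up to constants in the exponents. Theorem 4.3 has an additional $(\log\log)^4$ gap inside the integral. The two sides of Theorem 7.2 need not match when $C_{\max}/\lambda\to\infty$. Finally, these are oracle bounds. Their prefactors are large in $K$ and $H$, and the anchors used for Theorem 4.3 require a $K$-dimensional minimization.

---

## Appendix A. Upper bounds

### A.1 Proof of Lemma 6.1

We use induction on the level. Since $T_s$ grows at most linearly, the outputs at each level have second moments bounded uniformly in the state.

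The vector $U$ is unbiased and independent of the anchors, so $\mathbb ET_s(U;X_{n-1})=V_n(s)$. For $n\ge2$, similarly,
$$\mathbb ET_s(U;X_{n-2})=V_{n-1}(s)+\mathbb E\langle\nabla F_s(X_{n-2}),Q_{n-1,s}-Q_{n-2,s}\rangle .$$
The last term equals $\gamma\,\mathbb EY_{n-1}(Z)$, which proves the first claim.

A sum of $\mathrm{Poisson}(m)$ independent copies of $G$ has mean $m\mathbb EG$ and variance $m\mathbb EG^2$. Summing over the independent levels proves the other two claims. ∎

### A.2 Proof of Proposition 7.1

**I. Parameters.** Put $w_0=\sqrt{1+c_*}$, $w_1=48H$, and $w_l=\rho w_{l-1}+5000H^2\omega(r_l\wedge r_*)$ for $l\ge2$. Put $u_0=1$ and
$$S_n=K\sum_{l=0}^nw_lu_l,\qquad u_{n+1}=3HS_n,\qquad m_{n,l}=S_n\rho^{2l-2n}\frac{w_l}{u_l},\qquad c_n=S_n^2\rho^{-2n}.\tag{A.1}$$
We prove by induction that, at every state,
$$\|\widehat Q_n-Q_{n,s}\|_{L^2}\le r_n,\qquad\|V_n-V\|\le6Hr_n,\tag{A.2}$$
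and that $\|Y_n(s)\|_{L^2}\le w_nr_n$ for $n\ge1$. Note that (A.2) implies $\|\widehat Q_n-Q_s\|_{L^2}\le7Hr_n$.

**II. Anchors and bias.** Let $\xi_1,\dots,\xi_k$ be independent vectors with $L^2$ norm at most $r$, where $k\ge3$ is odd. Their coordinatewise median has norm at most the second largest of the $\|\xi_j\|$. Hence
$$\mathbb E\|\mathrm{median}\|^4\le\sum_{j<j'}\mathbb E\|\xi_j\|^2\|\xi_{j'}\|^2\le\tbinom k2r^4.\tag{A.3}$$

Assume (A.2) at level $n$. In $L^4$, a default anchor is within $\frac32r_n$ of $Q_{n,s}$, and a warm anchor is within $\frac32r_*$ of $Q_s$. In both cases,
$$\|X_n-Q_s\|_{L^4}\le8H(r_n\wedge r_*).$$
By (3.1) and the Lipschitz bounds,
$$|T_s(Q_{n,s};X_n)-V(s)|\le\|Q_{n,s}-Q_s\|+2\min\{\|X_n-Q_{n,s}\|,\|X_n-Q_s\|\}.$$
Thus $\|V_{n+1}-V\|\le6H\gamma r_n+3r_n=6Hr_{n+1}$. The base case is $\|V\|\le r_0$.

**III. Increments.** For $n=1$, (3.1) gives $\|Y_1\|_{L^2}\le B+16Hr_0+7Hr_0\le w_1r_1$.

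For $n\ge2$, let $\xi=\|X_{n-1}-Q_s\|+\|X_{n-2}-Q_s\|$ and $t=48H(r_n\wedge r_*)$. Then $\|\xi\|_{L^4}\le t$. At $Q_s$ the two tangent planes differ by at most $\xi\omega(\xi)$, and their slopes differ by at most $\omega(\xi)$ in $\ell_1$. Therefore
$$|T_s(U;X_{n-1})-T_s(U;X_{n-2})|\le\omega(t)\,(1\vee\xi/t)\,\big(\xi+\|U-Q_s\|\big).$$
Since $U$ is independent of $\xi$, the right side has $L^2$ norm at most
$$\sqrt2\,\omega(t)\,(t+14Hr_n)\le5000H^2\omega(r_n\wedge r_*)\,r_n.$$
The recursive term adds at most $\gamma w_{n-1}r_{n-1}\le\rho w_{n-1}r_n$. This proves $\|Y_n\|_{L^2}\le w_nr_n$, using (A.2) only below level $n$.

**IV. Variance.** We have $\mathbb EG_l^2\le w_l^2r_l^2$ for $0\le l\le n$. Lemma 6.1 gives
$$\mathbb E\|\widehat Q_n-Q_{n,s}\|^2\le K\sum_{l=0}^n\frac{w_l^2r_l^2}{m_{n,l}}=r_n^2,$$
which closes the induction.

**V. Expected cost.** Let $g_l$ be the worst-case expected cost of one sample $G_l$. Suppose that $c_k$ bounds the expected cost of estimateQ at each level $k<n$. Since $c_k\ge1+c_*$,
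$$g_0=1,\qquad g_1\le1+4c_0,\qquad g_l\le1+4c_{l-1}+3c_{l-2}+g_{l-1}\quad(2\le l\le n).$$
For $1\le l\le n$ this gives $g_l\le8\sum_{k<l}c_k\le8HS_{l-1}^2\rho^{-2l}\le u_l^2\rho^{-2l}$. So level $n$ costs at most $K\sum_lm_{n,l}g_l\le c_n$ in expectation.

Finally, $S_l=(1+3KHw_l)S_{l-1}$. Hence
$$S_n\le K\sqrt{1+c_*}\,\exp\Big(3KH\sum_{l=1}^nw_l\Big),\qquad\sum_{l=1}^nw_l\le2H\Big(48H+5000H^2\sum_{l=1}^n\omega(r_l\wedge r_*)\Big).$$

**VI. Confidence.** Without aborting, one run has $L^2$ error at most $7Hr_n\le\varepsilon/3$. By Markov's inequality, it errs by more than $\varepsilon$ with probability at most $1/9$, and it exceeds its budget with probability at most $1/9$. By Hoeffding's inequality, the median of $k$ runs fails with probability at most $e^{-2k(5/18)^2}\le\delta$. The cost is at most $9kc_n$, and $\rho^{-n}\le42HB/\varepsilon$. ∎

### A.3 Proof of the upper bounds in Theorems 4.2 and 7.2

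**I. General profiles.** Apply Proposition 7.1 without a warm start. We have $\omega(r_l)\le2H\int_{r_l}^{r_{l-1}}\omega(t)\,dt/t$ and $r_n\ge\varepsilon/(42H)$. Therefore
$$\sum_{l=1}^n\omega(r_l)\le2H\big(I_1(\varepsilon)+2\log(42HB)\big),$$
which proves the upper bound in Theorem 4.2.

**II. A coarse estimator.** We claim that, for $r\le B/2$, one can estimate $Q_s$ with $L^2$ error $r$ using $(B/r)^{O(H\log K)}$ calls. The argument follows Beck et al. (2023) and Belomestny (2026).

Let $V^{(0)}=0$, $Q_s^{(t)}(a)=\mathbb E[R+\gamma V^{(t-1)}(Z)]$ and $V^{(t)}(s)=F_s(Q^{(t)}_s)$. Then $\|V^{(t)}\|\le B$ and $\|Q_s^{(t)}-Q_s\|\le\gamma^tB$.

Define $\widetilde V_{t,k}(s)=0$ if $tk=0$, and $\widetilde V_{t,k}(s)=F_s(\widetilde Q_{t,k})$ otherwise. Here $\widetilde Q_{t,k}(a)$ is a sum over $l=0,\dots,k$ of averages of $16^{k-l}$ independent samples. The sample is $R$ for $l=0$, and $\gamma\big(\widetilde V_{t-1,l}(Z)-\widetilde V_{t-1,l-1}(Z)\big)$ for $l\ge1$.

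By induction on $t$, the $L^2$ errors relative to $V^{(t)}(s)$ and $Q_s^{(t)}$ are at most $E_{t,k}=(8\sqrt K)^t2^{-k}B$. Indeed, each coordinate has bias at most $E_{t-1,k}$ and standard deviation at most
$$4^{-k}+3\sum_{l=1}^k4^{l-k}E_{t-1,l}\le7E_{t-1,k}.$$
The cost is at most $(6K)^t32^k$, because $K\sum_{l=0}^k16^{k-l}\cdot3(6K)^{t-1}32^l\le(6K)^t32^k$. The claim follows on taking $t=\lceil H\log(2B/r)\rceil$ and the least $k$ with $E_{t,k}\le r/2$.

**III. OT backups.** If $\varepsilon\ge\eta$, apply $F_s$ to the coarse estimator with $r=\varepsilon/3$, and take the median of $O(\log(1/\delta))$ runs.

If $\varepsilon<\eta$, put $L=2+B/\eta$. Use the coarse estimator as a warm start with $n_*=\lceil2\log L/\log(1/\rho)\rceil$. Then $L^2\le B/r_*\le2L^2$, so $c_*\le L^{O(H\log K)}$. By Lemma 5.1,
$$\sum_{l\ge1}\omega(r_l\wedge r_*)\le\frac{(n_*+2H)\,r_*}\eta\le\frac{1+4H\log L+2H}L=O(H).$$
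Proposition 7.1 now gives the upper bound in Theorem 7.2. ∎

### A.4 Proof of the upper bound in Theorem 4.3

We change the anchors and the sample sizes, and again prove (A.2) by induction. Constants may depend on $(K,\gamma,b,\omega)$, but never on the state, the level or the sample sizes. Write $Q=Q_s$ and $\pi_s^*=\nabla F_s(Q)$.

**I. Lazy anchors.** Fix a large integer $i_0$, and keep the default anchors for $n<2^{i_0}$. For $i\ge i_0$, *block $i$* consists of the levels $2^i\le n<2^{i+1}$. At such a level, put $R_n=8Hr_n$ and do the following.

1. Draw a reference policy $p=\nabla F_s(\mathrm{estimateQ}(s,2^i))$.
2. Let $\bar X_n$ be the coordinatewise median of $40i+1$ calls to $\mathrm{estimateQ}(s,n)$.
3. Let $X_n$ be a measurable minimizer of $|\nabla F_s(x)-p|_2$ over $\|x-\bar X_n\|\le2R_n$.

When the two anchors in Algorithm 3 belong to the same block, they share the same $p$. Lemma 6.1 permits this. Write $\pi_n=\nabla F_s(X_n)$.

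**II. Accuracy and bias.** Each call in item 2 is within $2r_n$ of $Q_{n,s}$ with probability at least $3/4$. By Hoeffding's inequality, the event $\mathcal G_n=\{\|\bar X_n-Q\|\le R_n\}$ has probability at least $1-e^{-5i}$. On this event, $\|X_n-Q\|\le3R_n$.

By (A.3), $\|X_n-Q\|_{L^4}\lesssim\sqrt i\,r_n$. By Cauchy–Schwarz, any event of probability $O(e^{-5i})$ contributes $O(8^{-i}r_n^2)$ to $\mathbb E\|X_n-Q\|^2$. In particular $\|X_n-Q\|_{L^2}\lesssim r_n$. Consequently,
$$\mathbb E|T_s(Q;X_n)-V(s)|\lesssim r_n\omega(r_n),\qquad|\mathbb E\pi_n-\pi_s^*|_1\lesssim\omega(r_n),$$
with constants independent of $i_0$.

Take $i_0$ so large that these two quantities are at most $3r_n$ and $(1-\rho)/K$, respectively. Then $\|V_{n+1}-V\|\le6H\gamma r_n+3r_n=6Hr_{n+1}$, as before.

**III. Movement of the policies within a block.** Let $F_s^*$ be the convex conjugate of $F_s$, and define
$$\mathcal K(t)=\{\pi\in\Delta(\mathcal A):F_s(Q)+F_s^*(\pi)-\langle\pi,Q\rangle\le t\},\qquad d(t)=\min_{\pi\in\mathcal K(t)}|\pi-p|_2^2 .$$
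These sets are closed, convex and increasing in $t$, and they contain $\pi_s^*$. So $d$ is nonincreasing and $0\le d\le|\pi_s^*-p|_2^2\le2$.

For $\pi=\nabla F_s(x)$, the expression defining $\mathcal K$ equals $F_s(Q)-T_s(Q;x)$. By (3.1), $\pi_n\in\mathcal K(6R_n)$ on $\mathcal G_n$.

Put $\sigma=8^{-i}$, and let $\pi$ attain $d(\sigma R_n)$. We use the perturbation argument of Brøndsted and Rockafellar (1965). The function $g(x)=F_s(x)+F_s^*(\pi)-\langle\pi,x\rangle$ is nonnegative, and $g(Q)\le\sigma R_n$. A minimizer $x$ of $g(x)+\sigma|x-Q|_2$ therefore satisfies
$$|x-Q|_2\le R_n,\qquad|\nabla F_s(x)-\pi|_2\le\sigma.$$
On $\mathcal G_n$ this $x$ is feasible in item 3, so $|\pi_n-p|_2^2\le d(\sigma R_n)+4\sigma$.

Now let $n-1$ and $n$ belong to block $i$. On $\mathcal G_n\cap\mathcal G_{n-1}$, both policies lie in $\mathcal K(6R_{n-1})$, and both satisfy the last bound. The projection $\bar p$ of $p$ onto this set satisfies $|\pi'-\bar p|_2^2\le|\pi'-p|_2^2-d(6R_{n-1})$ for every $\pi'$ in the set. Hence
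$$|\pi_n-\pi_{n-1}|_2^2\,\mathbf 1_{\mathcal G_n\cap\mathcal G_{n-1}}\le4\big[d(\sigma R_n)-d(6R_{n-1})+4\sigma\big].\tag{A.4}$$

Choose an integer $k\lesssim i$ with $6\rho^{k-1}\le\sigma$. Then $d(\sigma R_n)\le d(6R_{n-1+k})$. For fixed $p$, the differences of $d$ in (A.4) therefore sum over the block to at most $k|\pi^*_s-p|_2^2$. The law of $p$ is the same throughout the block, and $\mathbb E|\pi_s^*-p|_2^2\lesssim\omega(r_{2^i})^2$.

**IV. Differences of tangent planes.** Convexity gives
$$0\le F_s(X_n)-T_s(X_n;X_{n-1})\le\langle\pi_n-\pi_{n-1},X_n-X_{n-1}\rangle.$$
It follows that
$$|T_s(U;X_n)-T_s(U;X_{n-1})|\le|\pi_n-\pi_{n-1}|_1\big(\|X_n-X_{n-1}\|+\|U-X_n\|\big).$$
Let $\alpha_n(s)$ be $r_{n+1}^{-2}$ times the second moment of the left side, where $U$ is an independent copy of $\widehat Q_n$. Put $n_0=2^{i_0}+1$. For $n\ge n_0$ in block $i$, Step II gives
$$\alpha_n(s)\lesssim\mathbb E\big[|\pi_n-\pi_{n-1}|_2^2\,\mathbf 1_{\mathcal G_n\cap\mathcal G_{n-1}}\big]+8^{-i}.$$
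For $n=2^i$, this expectation is $O(\omega(r_{2^i})^2)$ by Assumption 4.1. Step III handles the other levels. Thus, at every state,
$$\sum_{n\ge n_0\text{ in block }i}\alpha_n(s)\lesssim i\,\omega(r_{2^i})^2+4^{-i}.\tag{A.5}$$
The same bound holds for an initial segment of a block, using (A.2) only up to the end of that segment.

**V. Propagation across states.** Put $v_0=1$ and $v_l(s)=r_l^{-2}\,\mathbb EY_l(s)^2$ for $l\ge1$. The finitely many $v_l$ with $l\le n_0$ are $O(1)$, as in Step III of A.2.

Use $(x+\gamma y)^2\le x^2/(1-\rho)+\gamma^2y^2/\rho$ and $\gamma^2\le\rho^4$. By Step II, for $n\ge n_0$,
$$v_{n+1}\le2H\alpha_n+\mathcal Pv_n,\qquad(\mathcal Pv)(s):=\rho\sum_a\Big(\pi_s^*(a)+\frac{1-\rho}K\Big)\mathbb E[v(Z)\mid s,a].$$
The positive linear operator $\mathcal P$ does not depend on $n$, and its sup-norm is $\rho(2-\rho)<1$.

Let $a_l=(l+2)\log^3(l+2)$. Enlarge $i_0$ so that $\rho(2-\rho)\sup_{l\ge n_0}a_{l+1}/a_l<1$. Multiply the recursion by $a_{n+1}$, sum over levels, take the supremum over states, and absorb the $\mathcal P$ term on the left. With (A.5), this gives
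$$\sup_s\sum_{l=0}^na_lv_l(s)\lesssim1+\sum_{i:\,2^i\le n}2^ii^4\,\omega(r_{2^i})^2.$$
Since $\omega(r_l)$ is nonincreasing in $l$, there is a constant $\kappa\ge1$ such that the left side is at most
$$\Lambda_n:=\kappa\Big(1+\sum_{l=1}^n\omega(r_l)^2\log^4(l+2)\Big).$$
This bound uses (A.2) only below level $n$.

**VI. Sample sizes and cost.** Take $m_{n,l}=K\Lambda_n\rho^{2l-2n}/a_l$. By Lemma 6.1,
$$\operatorname{Var}\widehat Q_n(a)\le\frac{r_n^2}{K\Lambda_n}\,\mathbb E\sum_{l=0}^na_lv_l(Z)\le\frac{r_n^2}K.$$
This closes the induction for (A.2).

Let $A_n\ge1$ be the least number such that each level $k\le n$ has expected cost at most $A_n\rho^{-2k}$. An anchor at level $k$ makes $O(\log(k+2))$ calls to estimateQ, all at levels at most $k$. As in Step V of A.2, we get $g_l\lesssim\log(l+2)\rho^{-2l}A_{l-1}$ for $l\ge1$. Thus, for $k\le n$,
$$A_k\lesssim\Lambda_n\Big(1+\sum_{l=1}^k\frac{A_{l-1}}{(l+2)\log^2(l+2)}\Big).$$
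The coefficients are summable, so the discrete Gronwall inequality gives $A_n\le e^{\kappa'\Lambda_n}$ for a constant $\kappa'$.

Set $c_n=e^{\kappa'\Lambda_n}\rho^{-2n}$ in Algorithm 1. At the level chosen there, $r_n\asymp\varepsilon$, and comparing the sum with its integral gives $\Lambda_n\lesssim1+\widetilde I_2(\varepsilon)$. Step VI of A.2 completes the proof. ∎

## Appendix B. Lower bounds

We use one aggregator $F$ with $F(0)=0$ at all states, and write $\Phi(x)=F(x,0,\dots,0)$. An absorbing state with reward $(1-\gamma)v$ has value $v$, so any terminal value $v\in[0,1]$ is available.

The construction stacks layers. Each layer shrinks the available information by a larger factor than it shrinks the squared change in value.

### B.1 Composition of layers

**Random labels.** A *gadget* $(\nu,\psi)$ consists of a finitely supported probability $\nu$ on $[-1,1]$ and a function $\psi$ with $|\psi|\le1/2$ and $\int\psi\,d\nu=0$. Let $\nu_0$ be uniform on $\{\pm1\}$ and $\psi_0(\theta)=\theta/2$. Take further gadgets $(\nu_d,\psi_d)$ for $1\le d\le D$.

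Consider the complete $N$-ary tree with leaves at height $0$ and root at height $D+1$. The root has label $\phi\in[0,1]$. A node at height $d$ whose parent has label $\theta$ independently draws its label from $(1+\theta\psi_d)\nu_d$. Call this law $P_\phi$, with expectation $E_\phi$.

Fix a deterministic decision tree that adaptively reads leaf labels, and let $h$ be its transcript. A possible transcript occurs exactly when the leaves agree with it.

**Likelihoods.** For a node $v$, let $L_v(\theta)$ be the probability that the leaves in its subtree agree with $h$, given its label $\theta_v=\theta$. For a non-root node with gadget $(\nu,\psi)$, put
$$M_v=\frac{\int\psi L_v\,d\nu}{\int L_v\,d\nu}\in[-\tfrac12,\tfrac12].$$
At a leaf, $M_v^2=1/4$ if the leaf was read, and $M_v=0$ otherwise.

At an internal node, independence of the children $u$ gives $L_v(\theta)=L_v(0)e^{\ell(\theta)}$, where
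$$\ell(\theta)=\sum_u\log(1+\theta M_u),\qquad\tfrac49J\le-\ell''\le4J\ \text{ on }[-1,1],\qquad J=J_v:=\sum_uM_u^2.\tag{B.1}$$

Let $P_{v,\theta}$ be obtained from $P_0$ by setting $\theta_v=\theta$ before the descendants of $v$ are drawn. Then $P_{v,\theta}(h)=P_{v,0}(h)e^{\ell(\theta)}$ is a probability distribution for every $\theta\in[-1,1]$. Differentiating its total mass once and twice gives
$$E_{v,\theta}\,\ell'(\theta)=0,\qquad E_{v,\theta}\,\ell'(\theta)^2=-E_{v,\theta}\,\ell''(\theta)\le4E_{v,\theta}J.\tag{B.2}$$

**Leakage.** A gadget has *leakage at most $\kappa$* if $E_0M_v^2\le\kappa E_0J_v$ at every internal node that uses it. This must hold for all $N$, all choices of the other gadgets, and all decision trees.

To verify it, we use the law $\bar P(\theta_v=\theta,h)=\nu(\theta)P_{v,\theta}(h)$. Under $\bar P$ the posterior of $\theta_v$ is proportional to $e^{\ell}\nu$, so $M_v=\bar E[\psi(\theta_v)\mid h]$.

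The law $P_0$ differs from $\bar P$ only by the density $1+\theta_{\rm parent}\psi(\theta_v)\in[\frac12,\frac32]$. Consequently,
$$\bar EM_v^2\le\kappa\bar EJ\quad\Longrightarrow\quad E_0M_v^2\le3\kappa E_0J.\tag{B.3}$$

For $0<x'<x$, call $x\to x'$ a *step* if some gadget has leakage at most $\frac12(x'/x)^2$ and satisfies
$$\gamma\int\Phi(x\theta)\,\psi(\theta)\,\nu(d\theta)\ge x'.$$

**Proposition B.1 (Composition).** Let $\varphi\ge0$ be measurable and let $G>0$. Let $x_1\to x_2\to\cdots$ be a chain of steps with $x_1\le\gamma/4$ and $\int_{x_{d+1}}^{x_d}\varphi(t)\,dt/t\le G$ for each step. Suppose that either $x_d\to0$, or the chain ends at a point $x$ with $\int_0^x\varphi(t)\,dt/t\le G$. If $3\varepsilon\le x_1$, then every correct planner for $F$ has worst-case expected cost at least
$$\frac{x_1^2\log(1/\delta)}{36\,\varepsilon^2}\ \exp\Big(\frac{\log2}G\int_{3\varepsilon}^{x_1}\varphi(t)\frac{dt}t\Big).$$

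*Proof.* Let $D\ge0$ be maximal with $x_{D+1}\ge3\varepsilon$. The integral in the statement is then at most $(D+1)G$. At height $d$, use the gadget of the step $x_d\to x_{d+1}$.

**I. The MDP.** A leaf with label $\theta$ is absorbing with value $W_0(\theta)=(1+\theta)/2$. Internal nodes give zero reward. Recursively define
$$\bar w_d=\int W_d\,d\nu_d,\qquad y_d=\int W_d\,\psi_d\,d\nu_d,\qquad W_{d+1}(\theta)=\gamma\bar w_d+\Phi(x_{d+1}\theta).$$
We have $y_0=1/4$, and the definition of a step gives $\gamma y_d\ge x_{d+1}$ for all $d\le D$.

At height $d+1$, action $1$ moves to a uniformly random child with probability $x_{d+1}/(\gamma y_d)$. Otherwise it moves to an absorbing state of value $\bar w_d$. The other actions always move to that absorbing state, except at the root, where they copy action $1$. Since $F$ lies between the minimum and the maximum of its arguments, every $W_d$ takes values in $[0,1]$.

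Given a parent label $\theta$, the mean of $W_d$ at a child is $\bar w_d+y_d\theta$. By induction and the Lipschitz property, $E_\phi|V(v)-W_d(\theta_v)|\le d/\sqrt N$ at height $d\le D$. So the root value converges in probability to $\gamma\bar w_D+x_{D+1}\phi$ as $N\to\infty$. Take $\phi=3\varepsilon/x_{D+1}$.

**II. Testing.** The limiting root values under $P_0$ and $P_\phi$ differ by $3\varepsilon$. For large $N$, thresholding the output of a correct planner therefore distinguishes the two laws with each error probability at most $2\delta$.

The inequality of Bretagnolle and Huber (1979) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So the divergence between the laws of the planner's observations satisfies
$$\mathrm{KL}\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta.\tag{B.4}$$

**III. Information.** Only the leaf rewards depend on the labels. Condition on the randomness of the planner and of the known transitions. The planner becomes a decision tree that reads at most $n$ leaves, where $n$ is its number of calls.

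Apply (B.1) and (B.2) at the root, and then apply the leakage bounds layer by layer:
$$\mathrm{KL}=-E_0\,\ell(\phi)\le2\phi^2E_0J_{\rm root}\le2\phi^2\cdot2^{-D}\Big(\frac{x_{D+1}}{x_1}\Big)^2\cdot\frac{E_0n}4 .$$
Average over the conditioned randomness and use (B.4). This yields $E_0n\ge2^Dx_1^2\log(1/\delta)/(18\varepsilon^2)$. Some model in the support of $P_0$ has at least this expected cost. ∎

### B.2 Proof of the lower bound in Theorem 4.2

**I. A Cantor gadget.** Let $z_1,\dots,z_m$ be independent digits, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Let $\nu$ be the law of $\theta=\sum_j8^{-j}z_j$. This sum determines the digits, so we can define
$$\psi(\theta)=\frac14\sum_{j=1}^m8^{j-m}(2z_j^2-1).$$
Then $|\psi|\le2/7$ and $\int\psi\,d\nu=0$. We show that the leakage is at most $12\cdot8^{-2m}$.

Fix $j$, and put $t=8^{-j}$ and $\theta^\circ=\theta-tz_j$. Under $\bar P$, given $h$ and the other digits, the mean of $2z_j^2-1$ is
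$$\frac{Z-1}{Z+1}=\tanh\big(\tfrac12\log Z\big),\qquad Z=\tfrac12\sum_\pm e^{\ell(\theta^\circ\pm t)-\ell(\theta^\circ)}.$$
By (B.1), $-2t^2J\le\log Z\le t^2\ell'(\theta^\circ)^2/2$ and $|\ell'(\theta^\circ)|\le|\ell'(\theta)|+4tJ$.

Put $\Lambda^2=\frac12\ell'(\theta)^2+8J$. If $t^2J\le1$, these estimates bound the absolute value of the conditional mean by $\min\{1,t^2\Lambda^2\}$, whatever the value of $z_j$. If $t^2J>1$, the same bound is trivial. Summing two geometric series gives
$$|M_v|\le\frac{8^{-m}}4\,\bar E\Big[\sum_j\min\{8^j,8^{-j}\Lambda^2\}\ \Big|\ h\Big]\le\frac47\,8^{-m}\,\bar E[\Lambda\mid h].$$
By (B.2), $\bar E\Lambda^2\le10\bar EJ$. Hence $\bar EM_v^2\le4\cdot8^{-2m}\bar EJ$, and (B.3) gives the leakage bound.

**II. The aggregator.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put
$$\alpha=\big(8\max\{1,2\|\chi'\|,\|\chi''\|\}\big)^{-1},\qquad\omega_l=\omega(8^{-l}).$$
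Let $\mathcal C_l$ be the set of sums $\sum_{j\le l}8^{-j}z_j$ with $z_j\in\{-1,0,1\}$ and $z_l\ne0$. Define
$$f(x)=\alpha\sum_{l\ge1}8^{-l}\omega_l\sum_{u\in\mathcal C_l}\chi\big(8^l(x-u)\big),\qquad F(Q)=\frac{Q_1+Q_2}2+f(Q_1-Q_2).$$

The bumps of level $l$ are centered at distinct multiples of $8^{-l}$. They are all constant within $8^{-l}/4$ of any such multiple. Every deeper bump is supported within $(\frac17+\frac1{16})8^{-l}<8^{-l}/4$ of such a multiple. So the derivatives of all the bumps are nonzero on pairwise disjoint sets. Since $\omega_l\to0$, the differentiated series converges uniformly and $f\in C^1$.

Between $x$ and $y$, the derivative of one term changes by at most
$$\tfrac18\,\omega_l\min\{1,8^l|x-y|\}\le\tfrac18\,\omega(|x-y|).$$
At most two terms contribute, so $|f'(x)-f'(y)|\le\frac14\omega(|x-y|)$. Also $|f'|\le1/8$. Thus $\nabla F\in\Delta(\mathcal A)$, and Assumption 4.1 holds.

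For every finite digit string,
$$f\Big(\sum_l8^{-l}z_l\Big)=\alpha\sum_l8^{-l}\omega_lz_l^2 .$$
In particular $F(0)=0$.

**III. The chain.** For $x=8^{-k}$, the linear part of $\Phi$ contributes nothing, by symmetry. Independence of the digits gives
$$\int\Phi(x\theta)\,\psi\,d\nu=\frac\alpha8\,8^{-k-m}\sum_{j=1}^m\omega_{k+j}.$$
Let $m$ be the least integer for which the sum reaches $G_0=64/(\alpha\gamma)$. Then $m\ge2$, and $x\to x'=8^{1-m}x$ is a step because $12\le64/2$. By minimality of $m$,
$$\int_{x'}^x\omega(t)\,\frac{dt}t\le G:=(2+G_0)\log8.$$
If no such $m$ exists, then $\int_0^x\omega(t)\,dt/t\le G$ and the chain ends.

Start from the power of $1/8$ in $(\gamma/32,\gamma/4]$, and apply Proposition B.1 with $\varphi=\omega$. The integral there differs from $I_1(\varepsilon)$ by at most a constant depending on $\gamma$. ∎

### B.3 Proof of the lower bound in Theorem 4.3

**Lemma B.2 (A gadget for one kink).** Let $p_1\ge\dots\ge p_m>0$ sum to $1$, and let $t_j=2^{-j}$. Give $\nu$ mass $1/2$ at $0$ and mass $p_j/4$ at each of $\pm t_j$. Put
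$$\psi(\pm t_j)=2^{j-m-1}\sqrt{p_m/p_j},\qquad\psi(0)=-\sum_jp_j\psi(t_j).$$
This gadget has leakage at most $\kappa_04^{-m}p_m$, for an absolute constant $\kappa_0\ge1$.

*Proof.* **I. Reduction to a potential.** Put $Z_j=\frac12(e^{\ell(t_j)}+e^{\ell(-t_j)})$. On transcripts, $\bar P$ has density $\bar Z=\frac12\sum_jp_j(1+Z_j)\ge\frac12$ with respect to $P_{v,0}$. Moreover,
$$M_v=\frac{2^{-m-1}\sqrt{p_m}}{2\bar Z}\sum_j\sqrt{p_j}\,2^j(Z_j-1).$$
Let $\mathcal H(z)=(z-1)^2$ for $z\le2$ and $\mathcal H(z)=2z-3$ for $z>2$. Then $(z-1)^2/(z+1)\le\mathcal H(z)$ for $z\ge0$. Cauchy–Schwarz gives
$$\bar ZM_v^2\le\tfrac18\,4^{-m}p_m\,\Gamma,\qquad\Gamma:=\sum_j4^j\,\mathcal H(Z_j).$$
Since $E_{v,0}J\le2\bar EJ$, by (B.3) it suffices to prove $E_{v,0}\Gamma\le\kappa E_{v,0}J$ for an absolute constant $\kappa$.

**II. Second derivatives.** View $\Gamma$ as a function of $(M_u)_u\in[-\frac12,\frac12]^N$. It is continuously differentiable with Lipschitz gradient, and $\Gamma(0)=0$.

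Fix a child $u$. Put $g(\theta)=\ell(\theta)-\log(1+\theta M_u)$ and $J'=J-M_u^2$. Then $g(0)=0$, and $g$ satisfies the bounds in (B.1) with $J'$ in place of $J$. Each $Z_j$ is affine in $M_u$. So, almost everywhere on each coordinate line,
$$\partial_u^2\Gamma\le\frac12\sum_{j:\,Z_j\le2}\big(e^{g(t_j)}-e^{g(-t_j)}\big)^2 .$$
Every $t=t_j$ in this sum satisfies $e^{g(\pm t)}\le16/3$, and hence $g(\pm t)\le2$. We split the sum in two.

*Terms with $J't^2\le1$.* Taylor's formula gives $|g'(0)|t\le2+2J't^2\le4$. It also gives
$$|e^{g(t)}-e^{g(-t)}|\le e^2\big(2|g'(0)|t+2J't^2\big).$$
This bound is at most $10e^2$ at the largest such $t$, and it at least halves when $t$ halves. These terms have a bounded sum.

*Terms with $J't^2>1$.* Let $t_*$ be the smallest such $t$. The function $g(\theta)+\frac29J'\theta^2$ is concave and vanishes at $0$. For $t=kt_*$ with $k\in\{1,2,4,\dots\}$, it follows that
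$$g(\pm kt_*)\le2k-\tfrac29k(k-1).$$
These terms also have a bounded sum.

Thus $\partial_u^2\Gamma\le2\kappa$ for an absolute constant $\kappa$. Equivalently, $\kappa J-\Gamma$ is convex in each coordinate separately.

**III. Adaptivity.** Under $P_{v,0}$ the subtrees of the children are independent. After any number of reads, $M_u$ is therefore the conditional mean of its gadget function at $\theta_u$. So each $M_u$ is a martingale started at $0$.

Each read changes at most one coordinate, and that coordinate is determined by the past. By conditional Jensen, $\kappa J-\Gamma$ is a submartingale started at $0$. The decision tree is finite, so $E_{v,0}\Gamma\le\kappa E_{v,0}J$. ∎

**The aggregator.** Take
$$f(x)=\frac18\int_0^{|x|}\omega(t)\,dt,\qquad F(Q)=\frac{Q_1+Q_2}2+f(Q_1-Q_2).$$
This $F$ is convex. We have $|f'|\le\frac14$ and $|f'(x)-f'(y)|\le\frac14\omega(|x-y|)$, so $\nabla F\in\Delta(\mathcal A)$ and Assumption 4.1 holds. Concavity of $\omega$ gives $f(x)\ge|x|\,\omega(|x|)/16$.

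**The chain.** Given $x$, now write $\omega_j=\omega(2^{-j}x)$. Let $m$ be least with
$$\Sigma:=\sum_{j=1}^m\omega_j^2\ge G_0:=2\cdot64^2\,\kappa_0/\gamma^2.$$
Use Lemma B.2 with $p_j=\omega_j^2/\Sigma$. Then
$$\gamma\int\Phi(x\theta)\,\psi\,d\nu=\frac\gamma2\sum_jp_j\psi(t_j)f(xt_j)\ge\frac{\gamma\,2^{-m}\omega_m}{64}\,x=:x'.$$
The leakage is at most $\kappa_04^{-m}\omega_m^2/\Sigma\le\frac12(x'/x)^2$. So $x\to x'$ is a step, and $x'\le x/2$. Moreover,
$$\int_{x'}^x\omega(t)^2\,\frac{dt}t\le(4+G_0)\log2+\sup_{0<w\le2}w^2\log\frac{64}{\gamma w}=:G .$$
If no such $m$ exists, then $\int_0^x\omega(t)^2dt/t\le G$ and the chain ends. Start from $x_1=\gamma/4$ and apply Proposition B.1 with $\varphi=\omega^2$. ∎

### B.4 Proof of the lower bound in Theorem 7.2

Use the same reference distribution at every state, and put $F=F^{\rm OT}-F^{\rm OT}(0)$. This shifts all values by a known constant. By Lemma 5.1, $|F(Q)-\max_iQ_i|\le\zeta$. We prove lower bounds of order
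$$\varepsilon^{-2}\log(1/\delta)\,\big(1+1/(\varepsilon\vee\zeta)\big)^{e}$$
for two exponents $e=e_1$ and $e=e_2$.

**I. An exponent of order $\gamma^2$.** Use Lemma B.2 with $m=\lceil512\kappa_0/\gamma^2\rceil$ and $p_j=1/m$. Put $q=\gamma2^{-m}/16$. The leakage is at most $q^2/2$. Since $\Phi(x)$ is within $\zeta$ of $\max\{x,0\}$,
$$\int\Phi(x\theta)\,\psi\,d\nu\ge2^{-m}x/8-\zeta/2 .$$
So $x\to qx$ is a step whenever $qx\ge\zeta$.

Apply Proposition B.1 with $x_1=\gamma/4$, $\varphi=\mathbf 1_{\{t>\zeta\}}$ and $G=\log(1/q)=O(\gamma^{-2})$. This gives the exponent $e_1=(\log2)/G=\Omega(\gamma^2)$.

**II. An exponent from branching.** Let $y=\log K/\log(1/\gamma)$, and suppose $y\ge4$. Let $D\ge0$ be maximal with $\gamma^{D+1}\ge48H(\varepsilon\vee\zeta)$. If there is no such $D$, then $\varepsilon\vee\zeta\gtrsim1$ and Step I already gives the theorem.

Let every action at the root move to a uniformly random one of $N$ deterministic $K$-ary trees of depth $D$. Internal rewards are zero. Each leaf is absorbing, and independently has value $1$ with probability $p(1+\phi)$ and value $0$ otherwise. Here $p=K^{-D}/4$. We compare $\phi=0$ with $\phi=48\varepsilon\gamma^{-D-1}\le1$.

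The value of a tree is monotone in its leaves. It is $0$ if all leaves are $0$, and otherwise it is at least $\gamma^D-H\zeta\ge\gamma^D/2$. Passing from $0$ to $\phi$ raises the probability of a nonzero leaf by at least
$$K^Dp\,\phi\,(1-2p)^{K^D}\ge\phi/8.$$
By monotone coupling, the limiting root values as $N\to\infty$ differ by at least $\gamma^{D+1}\phi/16=3\varepsilon$. So (B.4) applies.

Each newly read leaf contributes at most $2p\phi^2$ to the divergence. The expected cost is therefore at least a constant times
$$\gamma^2(K\gamma^2)^D\,\varepsilon^{-2}\log(1/\delta).$$
Since $(K\gamma^2)^D=\gamma^{-D(y-2)}$, this gives the exponent $e_2=y-2\ge y/2$.

**III. Conclusion.** We have $y\ge\gamma H\log K$. If $y\ge4$, use $e_2$. If $y<4$, use $e_1=\Omega(\gamma^2y)$. In both cases the exponent is $\Omega(\gamma^3H\log K)$, with an absolute constant. ∎
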